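# Diffusion Is Not Serial: A Proof by Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Preechakul, Kuwaranancharoen and Bai showed that a diffusion model with an accurate $\mathsf{TC}^0$ score network and a low-dimensional solution manifold can only solve tasks in non-uniform $\mathsf{TC}^0$. Their proof imports a long convergence analysis, and the shorter analyses now available use the I–MMSE identity of information theory. We give a self-contained proof that needs neither. One instance of Jensen's inequality, used twice, controls the sampler. The proof allows approximate scores, any polynomial ambient dimension, and targets that are only close to a low-dimensional set.

## 1 Introduction

A diffusion model calls its network many times in a row, so it looks well suited to problems that need long chains of reasoning. The main theorem of *The Serial Scaling Hypothesis* (Liu et al., 2025, Appendix F) says otherwise: if the network matches the score of a low-dimensional target, a constant number of calls already determines the answer.

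Turning those calls into a circuit is routine. The difficulty is to show that the sampler is correct, and for this Liu et al. quote a theorem of Li and Yan (2024). That theorem gives a fast rate of convergence. A majority vote only needs the sampler to be right more often than not, and this is much easier to prove.

> **Key Observation**
>
> The log-likelihood ratio between a true denoising step and the sampler's Gaussian step is convex. A tangent plane therefore bounds the error of the step by how far it moves our estimate of the clean sample.

The analysis has two parts:

- **Each step pays for its error.** Its KL error is bounded by the drop in denoising error that it produces, weighted by the step size.
- **The total is small.** A nearest-neighbor rule denoises a low-dimensional target well at every noise level.

**Contributions.** We (i) derive both parts from one inequality, (ii) deduce the main theorem of Liu et al. with explicit constants, including its $\mathsf{TC}^k$ clause, and (iii) make explicit a condition on the final discretization that the original proof uses silently and that cannot be dropped.

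## 2 Denoising from the Convex Perspective

### 2.1 One inequality

Throughout, $G$ is a standard Gaussian vector in $\mathbb R^D$, $|\cdot|$ is the Euclidean norm, and logarithms are natural. For a probability measure $\mu$ with bounded support, put

$$F_\mu(z)=\log\int e^{\langle w,z\rangle-|w|^2/2}\,\mu(dw).$$

Let $W\sim\mu$ be independent of $G$, and let $Z=W+G$. Then $e^{F_\mu}$ is the density of $Z$ divided by that of $G$. Differentiating under the integral, the gradient of $F_\mu$ at $z$ is $\mathbb E[W\mid Z=z]$, and its Hessian is the conditional covariance. So $F_\mu$ is Lipschitz and convex. Since $\mathbb E e^{F_\mu(G)}=1$, Jensen's inequality gives

$$\mathbb E F_\mu(G)\le 0. \tag{1}$$

### 2.2 How far is a denoising step from a Gaussian?

**Lemma 2.1.** *With $W$ and $Z$ as above, $\mathrm{KL}(Z\,\|\,G)\le \mathbb E\big|\mathbb E[W\mid Z]\big|^2$.*

*Proof.* Use (1), and then the tangent plane of $F_\mu$ at $Z$:

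$$\mathrm{KL}(Z\,\|\,G)=\mathbb EF_\mu(Z)\le\mathbb E\big[F_\mu(Z)-F_\mu(G)\big]\le\mathbb E\langle\nabla F_\mu(Z),W\rangle=\mathbb E\big|\mathbb E[W\mid Z]\big|^2.\qquad\square$$

### 2.3 Low-dimensional targets are easy to denoise

**Lemma 2.2.** *If $W$ always lies within distance $r$ of one of the points $a_1,\dots,a_N$, then*

$$\mathbb E\big|W-\mathbb E[W\mid Z]\big|^2\le 8\log N+2r^2.$$

*Proof.* Among the points $a_i$, let $W+V$ be the nearest to $Z$ and $W+V'$ the nearest to $W$, breaking ties by index. Then $|V-G|^2\le|V'-G|^2$. Since $V'$ is independent of $G$ and $|V'|\le r$,

$$\mathbb E\big[|V|^2-2\langle V,G\rangle\big]\le r^2.$$

Given $W$, let $\nu$ be uniform on the points $(a_i-W)/2$. Keeping one term of the sum gives $F_\nu(G)\ge\langle V,G\rangle/2-|V|^2/8-\log N$. By (1),

$$\mathbb E\big[4\langle V,G\rangle-|V|^2\big]\le 8\log N.$$

Twice the first display plus the second gives $\mathbb E|V|^2\le8\log N+2r^2$. The estimate $W+V$ is a function of $Z$, so the conditional mean does at least as well. $\square$

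### 2.4 Related Works

Liu (2025) proved the theorem for exact scores, and Liu et al. (2025) extended it to approximate scores and intrinsic dimension. Both quote Li and Yan (2024), whose analysis uses typical sets, auxiliary reverse chains and estimates on the Jacobian of the score. Diaz Chao et al. (2026) give a one-call proof for the special case of an exact score and a target that is a single point.

The closest work is Reeves and Pfister (2025). We take from them the comparison process, a discrete form of stochastic localization (Eldan, 2013), and the plan of summing drops in denoising error. They express the KL error through mutual information and then invoke the I–MMSE identity (Guo et al., 2005), which differentiates that information in the signal-to-noise ratio. Wainwright (2026) and Aghapour and Bayraktar (2026) use the same identity to obtain entropy and rate–distortion bounds. Combining these results with a majority vote is the shortest earlier route we know.

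Lemmas 2.1 and 2.2 replace the information-theoretic part of that route. They use no mutual information, no derivative in the noise level and no functional inequality. The price is a weaker rate, which is still enough for the theorem.

The devices themselves are old. Lemma 2.1, with an extra factor $1/2$, follows from the Gaussian log-Sobolev inequality (Gross, 1975). The tangent-plane argument comes from proofs of such inequalities for convex functions (Samson, 2000; Gozlan et al., 2011). Lemma 2.2 is the usual analysis of least squares over a finite class (see Liang et al., 2015). The derandomization is due to Adleman (1978) and Hajnal et al. (1993), and is the one Liu et al. use. Our contribution is the observation that these elementary arguments suffice.

## 3 Denoising steps add little serial computation

**Theorem 3.1 (Informal; Liu et al., 2025).** *Suppose a $\mathsf{TC}^0$ network approximates the score of a low-dimensional distribution whose samples reveal the answer to a task. Then the task is in non-uniform $\mathsf{TC}^0$.*

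Appendix A gives the formal statement and the full proof.

**Why are two lemmas enough?** Let $v$ be the denoising error at signal-to-noise ratio $\gamma$, and suppose that $N$ small balls cover the target. Each of the $T$ steps raises $\gamma$ by a fraction at most $\kappa=O(\log T/T)$. By Lemma 2.1, a step with an exact score costs at most $\kappa\gamma$ times the drop in $v$. By Lemma 2.2, $\gamma v$ is at most of order $\log N$. Summation by parts gives a total of order $\kappa^2T\log N$. In intrinsic dimension $d$ this is $O(d\log^3T/T)$, exactly the quantity that the theorem assumes to be small.

**Limitations.** (1) The discretization must tolerate the smallest noise level. (2) The $\mathsf{TC}^k$ clause uses the constant precision that Liu et al. require of their networks. With growing precision and $O(\log^k n)$ steps, we obtain only $\mathsf{TC}^{2k}$, which is also what their argument gives. Appendix A.5 discusses both points.

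## Appendix A. From diffusion to $\mathsf{TC}^0$

We write $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$ and use three textbook facts.

- **Chain rule:** the KL divergence between two random sequences is the sum of the expected conditional divergences of their steps.
- **Pinsker:** $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- **Hoeffding:** if $R$ independent trials each succeed with probability at least $1/2+\delta$, then at most half succeed with probability at most $e^{-2R\delta^2}$.

### A.1 Problem settings

Fix a finite alphabet $\Sigma$. For each $n$, a **task** has at most $|\Sigma|^n$ inputs $u$, each with one correct answer of $\mathsf{poly}(n)$ bits. Each input has a **target distribution** $\rho_0$ on $\mathbb R^D$, where $D=D_n\le\mathsf{poly}(n)$.

If $N$ is the least number of closed balls of radius $\epsilon$ that cover the support of $\rho_0$, the **intrinsic dimension** is $d_\epsilon=\log N/\log(1/\epsilon)$. This is at most the corresponding quantity for any solution manifold that carries $\rho_0$.

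A **$\mathsf{TC}^k$ family** consists of threshold circuits of polynomial size and depth $O(\log^kn)$, with no uniformity requirement. Circuits of **precision** $p\le\mathsf{poly}(n)$ read and write numbers in $2^{-p}\mathbb Z\cap[-2^p,2^p]$. A real argument is first clipped to this range and rounded down. Liu et al. take $p=O(1)$.

### A.2 Diffusion modeling

Fix an input $u$ and let $X\sim\rho_0$. For noise levels $0<\sigma_1<\dots<\sigma_T<1$, define

$$x_t=\sqrt{1-\sigma_t^2}\,X+\sigma_tG,\qquad \gamma_t=\frac{1-\sigma_t^2}{\sigma_t^2},\qquad\Delta_t=\gamma_{t-1}-\gamma_t .$$

Let $\rho_t$ be the density of $x_t$, and let $f_t^*=\nabla\log\rho_t$ be its score. The **score network** computes $f_t(x)$ from $(u,t,x)$. Its error, with rounding included, is

$$\epsilon_{\rm score}^2=\frac1T\sum_{t=1}^T\mathbb E|f_t(x_t)-f_t^*(x_t)|^2 .$$

At level $t$ we use the rescaled variable $s=\sqrt{\gamma_t}\,x/\sigma_t$, which turns $x_t$ into $\gamma_tX+\sqrt{\gamma_t}\,G$. Differentiating $\rho_t$ under the integral gives Tweedie's formula

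$$m_t(s):=\mathbb E[X\mid x_t=x]=\frac{x+\sigma_t^2f_t^*(x)}{\sqrt{1-\sigma_t^2}}. \tag{2}$$

Define $\hat m_t$ by the same formula with $f_t$ in place of $f^*_t$. Then

$$\gamma_t|\hat m_t-m_t|^2=\sigma_t^2|f_t-f_t^*|^2\le|f_t-f_t^*|^2. \tag{3}$$

The **sampler** draws independent standard Gaussians $G,G_T,\dots,G_2$ and sets

$$\hat S_T=\sqrt{\gamma_T}\,G,\qquad\hat S_{t-1}=\hat S_t+\Delta_t\,\hat m_t(\hat S_t)+\sqrt{\Delta_t}\,G_t .$$

It returns $\hat x_1=\sigma_1\hat S_1/\sqrt{\gamma_1}$. This is the usual DDPM update, written in the variable $s$.

### A.3 The convergence theorem

**Theorem A.1.** *Suppose that $N$ balls of radius $\epsilon$ cover the support of $\rho_0$, and that $\Delta_t\le\kappa\gamma_t$ for $2\le t\le T$. Then*

$$\mathrm{TV}(x_1,\hat x_1)\le\tfrac12\sqrt{\gamma_T}\;\mathbb E|X|+\sqrt{\Lambda/2},$$

*where*

$$\Lambda=\kappa(1+\kappa T)(8\log N+2\gamma_1\epsilon^2)+\kappa T\epsilon_{\rm score}^2 .$$

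*Proof.* Compare the sampler with a process that knows $X$:

$$S_T=\gamma_TX+\sqrt{\gamma_T}\,G,\qquad S_{t-1}=S_t+\Delta_tX+\sqrt{\Delta_t}\,G_t.$$

Given $X$, we have $S_t\sim\mathcal N(\gamma_tX,\gamma_tI)$, so $S_t$ is a rescaled copy of $x_t$. The likelihood of $X=x$ given the history $(S_T,\dots,S_t)$ is proportional to $e^{\langle x,S_t\rangle-\gamma_t|x|^2/2}$. Hence the mean of $X$ given that history is $m_t(S_t)$. Put

$$v_t=\mathbb E|X-m_t(S_t)|^2,\qquad e_t=\mathbb E|\hat m_t(S_t)-m_t(S_t)|^2.$$

**One step.** Condition on $(S_T,\dots,S_t)$. The normalized step $(S_{t-1}-S_t-\Delta_t\hat m_t(S_t))/\sqrt{\Delta_t}$ equals $W+G_t$, where $W=\sqrt{\Delta_t}\,(X-\hat m_t(S_t))$ is bounded and independent of $G_t$. Under the sampler's rule, the same quantity is a standard Gaussian. By Lemma 2.1, the expected KL divergence of this step is at most

$$\Delta_t\,\mathbb E|m_{t-1}(S_{t-1})-\hat m_t(S_t)|^2\le\kappa\gamma_t\,(e_t+v_t-v_{t-1}).$$

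Here we used Pythagoras twice: the expectation on the left equals $\mathbb E|X-\hat m_t(S_t)|^2-v_{t-1}$, and $\mathbb E|X-\hat m_t(S_t)|^2=e_t+v_t$.

**All steps.** By (3), $\sum_t\gamma_te_t\le T\epsilon_{\rm score}^2$. Lemma 2.2, applied to $\sqrt{\gamma_t}\,X$, gives $\gamma_tv_t\le B:=8\log N+2\gamma_1\epsilon^2$. Since $\Delta_t\le\kappa\gamma_{t-1}$,

$$\sum_{t=2}^T\gamma_t(v_t-v_{t-1})=\gamma_Tv_T-\gamma_1v_1+\sum_{t=2}^T\Delta_tv_{t-1}\le(1+\kappa T)B .$$

So the step divergences sum to at most $\Lambda$. By the chain rule and Pinsker, the sampler started from $S_T$ ends within total variation $\sqrt{\Lambda/2}$ of $S_1$.

Starting from $\hat S_T$ instead costs at most $\mathrm{TV}(S_T,\hat S_T)$. Given $X$, these two Gaussians have KL divergence $\gamma_T|X|^2/2$. Pinsker and averaging over $X$ bound the cost by $\frac12\sqrt{\gamma_T}\,\mathbb E|X|$. $\square$

### A.4 Main theorem

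Fix any constants $c_M>0$, $K\ge20$, $c_\epsilon\ge K$ and $c\ge1000K^2c_\epsilon$. Call a schedule **admissible** if it starts from almost pure noise and takes small steps:

$$\gamma_T\le T^{-2c_M-6},\qquad\Delta_t\le\kappa\gamma_t,\qquad\text{where }\kappa=\frac{K\log T}{T}.$$

The geometric schedule $\gamma_t=(1+\kappa)^{T-t}\,T^{-2c_M-6}$ is admissible. So is the schedule of Li and Yan on which Liu et al. rely (Appendix B).

**Theorem A.2.** *Consider a task and a $\mathsf{TC}^k$ family of score networks and discretization maps. Assume that for each $n$ there is an admissible schedule with $T=T_n\ge2$ levels such that, with $\epsilon=T^{-c_\epsilon}$, every input satisfies:*

1. *$\mathbb E|X|\le T^{c_M}$;*
2. *$c\left(\dfrac{d_\epsilon}{T}(\log T)^3+\epsilon_{\rm score}\sqrt{\log T}\right)\le\dfrac12$;*
3. *discretizing $x_1\sim\rho_1$ gives the correct answer with probability at least $3/4$.*

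*Then:*

*(a) If $T_n=O(\log^jn)$, the task is in non-uniform $\mathsf{TC}^{k+j}$. In particular, a $\mathsf{TC}^0$ family with constant $T$ puts the task in non-uniform $\mathsf{TC}^0$.*

*(b) If the precision is constant, then $T_n=O(1)$, and so the task is in non-uniform $\mathsf{TC}^k$.*

*Proof of (a).* **The sampler is usually right.** We have $\kappa(1+\kappa T)\le2K^2(\log T)^2/T\le 2K^2$. Also $\log N=c_\epsilon d_\epsilon\log T$ and $\gamma_1\le(1+\kappa)^T\le T^K$. By assumption 2,

$$\Lambda\le\frac{8K^2c_\epsilon}{c}+4K^22^{-K}+\frac{K}{4c^2}<\frac1{32}.$$

By assumption 1, $\sqrt{\gamma_T}\,\mathbb E|X|\le T^{-3}\le1/8$. Theorem A.1 gives $\mathrm{TV}(x_1,\hat x_1)\le3/16$. By assumption 3, discretizing $\hat x_1$ is correct with probability at least $9/16$.

**Fixing the noise.** Run the sampler independently $R=\lfloor128\,n\log|\Sigma|\rfloor+1$ times, and take the bitwise majority of the answers. On each input this fails with probability at most $e^{-R/128}<|\Sigma|^{-n}$. So some choice of the Gaussian vectors works for all inputs at once. Fix that choice.

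**Building the circuit.** Each run now consists of $T-1$ network calls and one discretization. Every coordinate passed to one of these is a fixed function of the $O(Tp)$ bits that earlier calls returned in that coordinate. For constant $T$ and $p$, this function is a lookup table of constant size. In general it is a rounded affine function, which also has constant depth and polynomial size (Appendix B). The whole circuit has polynomial size and depth $O(T\log^kn)$. $\square$

*Proof of (b).* The idea is that a bounded network cannot match the unbounded score of nearly pure noise. Let the constant $L$ bound the network's output coordinates. Let $g$ be the first coordinate of $G$, and put $\eta=\mathbb E(|g|-L)_+>0$.

At least $T/K$ levels have $t\ge T-T/K$. At these levels $\gamma_t\le T\gamma_T$, so $\sqrt{\gamma_t}\,\mathbb E|X|\le T^{-2}$. By (2), $\sigma_tf_t^*(x_t)=\sqrt{\gamma_t}\,(m_t-X)-G$. Looking at the first coordinate,

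$$\mathbb E|f_t-f^*_t|\ge\mathbb E|\sigma_tf_t-\sigma_tf^*_t|\ge\eta-\sqrt{\gamma_t}\,\mathbb E|m_t-X|\ge\eta-2T^{-2}.$$

So either $T^2\le4/\eta$ or $\epsilon_{\rm score}^2\ge\eta^2/(4K)$. In the second case, assumption 2 gives $\log T\le K/(c\eta)^2$. Either way $T$ is bounded, and (a) applies with $j=0$. $\square$

### A.5 Interpretation

**The numerical hypotheses are those of Liu et al.** They assert that a suitable schedule and constants $c_M,c_\epsilon,c$ exist, and Theorem A.2 supplies them for every $c_M$. They have $1/2-\delta$ or $1/2-\delta_n$ on the right of assumption 2, and either implies our condition. Their constant-compute discretization is a special case of ours.

**Assumption 3 is implicit in their proof.** They quote Li and Yan as bounding the distance from the sampler to $\rho_0$, and they charge no error to the discretization. The bound of Li and Yan is for $\rho_1$, so the argument needs a discretization that works on $\rho_1$.

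Correctness on $\rho_0$ alone is not enough. Take any language, fix $T$, and let $D=1$. Let $\rho_0$ be uniform on $[\theta,2\theta]$ for members and on $[-2\theta,-\theta]$ for non-members, so that the sign of $X$ is the answer. For small $\theta$ we have $d_\epsilon=0$, and (2) gives $|f_t^*(x)+x/\sigma_t^2|\le2\theta/\sigma_1^2$. A network that ignores $u$ and outputs $-x/\sigma_t^2$ to high constant precision then satisfies assumptions 1 and 2. But the language need not be in non-uniform $\mathsf{TC}^0$.

**Both clauses of their theorem follow.** Part (a) gives the $\mathsf{TC}^0$ clause at any polynomial precision. Their second clause concludes $\mathsf{TC}^k$ from a $\mathsf{TC}^k$ network and $O(\log^kn)$ steps, and its proof is omitted. Unrolling the sampler gives depth $O(\log^{2k}n)$. Part (b) recovers the printed exponent $k$ under their constant-precision convention.

## Appendix B. Two routine checks

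**The schedule of Li and Yan is admissible.** Let $h=c_1\log T/T$, with $T$ large enough that $h\le1/2$, and let $b_t=T^{-c_0}(1+h)^{t-1}$. Their schedule is

$$1-\sigma_t^2=\prod_{i\le t}(1-\beta_i),\qquad\beta_1=b_1,\qquad\beta_{t+1}=h\min\{b_{t+1},1\}.$$

The numbers $y_t=1/\gamma_t$ satisfy $y_1\ge b_1$ and $y_{t+1}-y_t=(1+y_t)\beta_{t+1}/(1-\beta_{t+1})$. Since $(1+b)\min\{b,1\}\ge b$, induction gives $y_t\ge b_t$. Therefore

$$\frac{\Delta_{t+1}}{\gamma_{t+1}}=\frac{y_{t+1}-y_t}{y_t}\le\frac{h(2+h)}{1-h}\le5h,\qquad\gamma_T\le\frac1{b_T}\le T^{c_0-c_1/2}.$$

So the schedule is admissible with $K=5c_1$ whenever $c_1\ge2c_0+4c_M+12$.

**Rounded affine functions are in $\mathsf{TC}^0$.** This is needed only when the precision grows with $n$. The argument is the classical one for real weights in threshold gates (Muroga, 1971).

Let $\ell$ be a real affine function on $\{0,1\}^m$. An affine function $\ell'$ has the same rounded values as $\ell$ exactly when its $m+1$ coefficients satisfy a finite system of weak and strict linear inequalities with $O(p)$-bit entries. The system is feasible, because $\ell$ solves it. Any such feasible system has a rational solution of $\mathsf{poly}(m,p)$ bits, however many inequalities it contains (Schrijver, 1986, Chapter 10). Evaluating and rounding this $\ell'$ takes iterated addition, division and comparison of integers, all of which are in $\mathsf{TC}^0$ (see Hesse et al., 2002).
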